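# Smoothed medians and the limits of the percentile bootstrap

Claude

*Autonomous unpublished manuscript*

## Summary

The smoothed median of Brown, Hall and Young yields second-order accurate confidence limits when the bootstrap is Studentised or calibrated. We ask whether a different smoothing could make these steps unnecessary. The obstacle is the skewness of the influence function. Consider any location functional that is continuous and differentiable at every density and lies strictly inside the range of the distribution. We show that, if it ever equals the $b$-quantile, then its worst-case absolute skewness is at least $|1-2b|/\{b(1-b)\}^{1/2}$. The bound is sharp. For monotone, nondegenerate $U$-statistic equations with a fixed kernel of bounded variation we deduce a dichotomy. Either the population median is always a root, or one-sided percentile intervals have coverage error of exact order $n^{-1/2}$, at all sufficiently extreme levels, for an open dense set of densities. The obstruction is global. We construct equivariant estimators, with normal efficiency arbitrarily close to 1, whose ordinary percentile intervals are second-order accurate at every density in a Kolmogorov neighbourhood of the normal family.

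*Some key words:* Acceleration constant; Breakdown point; Coverage error; Percentile method; Smoothed median; Variational principle.

## 1. Introduction

Brown et al. (2001) proposed that good behaviour under the bootstrap be treated as a design goal for estimators, alongside efficiency and robustness. Their smoothed median minimises

$$\sum_{i<j}\{(X_i-\theta)^2+(X_j-\theta)^2\}^{1/2}.$$

It needs no bandwidth, and has normal efficiency 0·865 and breakdown point 0·341. For smooth densities they showed that one-sided percentile-$t$ and calibrated percentile intervals are second-order accurate, meaning that coverage error is $o(n^{-1/2})$.

The first of these methods needs a variance estimator and the second needs nested resampling. The plain percentile method needs neither, but in their simulations it undercovers markedly for skew data. There is great freedom in how a median is smoothed, so one might hope to choose the smoothing to remove this error. The present paper examines how far that is possible.

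For a given smooth statistic and a given population, the error of the percentile method is well understood (Efron, 1987; Hall, 1988). Part of it is a bias, and the rest is proportional to Efron's acceleration constant, or equivalently to the skewness of the influence function. For quantiles, interpolation between order statistics gives coverage error $O(n^{-1})$ (Beran & Hall, 1993; Hutson, 1999; Goldman & Kaplan, 2017), while Ho & Lee (2005) found that kernel smoothing leaves an error of order $n^{-1/2}$ in a non-Studentised bootstrap interval. These results concern particular estimators. We know of no earlier lower bound that applies when the estimator itself may be chosen freely.

In § 2 we define a class of estimators containing the median and the smoothed median, and relate coverage error to skewness. The lower bound is proved in § 3, for functionals subject only to continuity, differentiability and a support condition. We show in § 4 that it is sharp, and that for such functionals bounded skewness forces a positive breakdown point. In § 5 we prove that an estimator in the class of § 2 can have second-order accurate percentile limits at all smooth densities only if the population median always solves its equation. The ordinary median, resampled as Brown et al. suggest, is second-order accurate whenever the density is continuous and positive at the median.

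In § 6 we leave this class and construct highly efficient estimators whose skewness is exactly zero for all distributions near the normal family, symmetric or not. All our coverage results are asymptotic and concern one-sided intervals. The expansions behind them are derived in the Appendix.

## 2. A class of smoothed medians

Let $X_1,\ldots,X_n$ be independent with distribution $F$ and density $f$. Let $\psi$ be a bounded, measurable, symmetric function of $m$ variables, not depending on $n$, and put

$$U(\theta)=\binom nm^{-1}\sum_{i_1<\cdots<i_m}\psi(X_{i_1}-\theta,\ldots,X_{i_m}-\theta).$$

The estimator $\hat\theta$ is any measurable choice of a point with $U\geqslant0$ to its left and $U\leqslant0$ to its right. Write $\Psi(F)=\Psi(f)=E\psi(X_1,\ldots,X_m)$. After translation we may take the true parameter to be zero, so that $f$ lies in the set $\mathcal Z$ of densities with $\Psi(f)=0$.

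Put $\psi_j(x_1,\ldots,x_j)=E\psi(x_1,\ldots,x_j,X_{j+1},\ldots,X_m)-\Psi(F)$, and define

$$g(x)=m\psi_1(x),\qquad h(x,y)=m(m-1)\{\psi_2(x,y)-\psi_1(x)-\psi_1(y)\},$$

$$\sigma^2=Eg(X)^2,\qquad \gamma=\sigma^{-3}Eg(X)^3,$$

$$\eta=\sigma^{-3}E\{g(X_1)g(X_2)h(X_1,X_2)\},\qquad D=\tfrac12Eh(X,X).$$

We display dependence on the distribution when necessary. The influence function of $\hat\theta$, when it exists, is proportional to $g$, so $\gamma$ is its skewness. We use the following conditions.

(C1) The function $\psi(x_1-\theta,\ldots,x_m-\theta)$ is nonincreasing in $\theta$. Also $\psi>0$ when all its arguments are positive, and $\psi<0$ when all are negative.

(C2) The total variation of $\psi$ in each argument is bounded uniformly in the others.

(C3) For every $f\in\mathcal Z$ we have $\sigma>0$.

The median has $\psi(x)=\operatorname{sgn}x$ and satisfies all three. The smoothed median has $\psi(x,y)=(x+y)/(x^2+y^2)^{1/2}$, with $\psi(0,0)=0$, and the Hodges–Lehmann estimator has $\psi(x,y)=\operatorname{sgn}(x+y)$. For these two, (C1) and (C2) are elementary. To check (C3), let $M$ be the essential supremum of $|X|$. If $M<\infty$ then $g$ is continuous and nonzero at $\pm M$, while if $M=\infty$ we use the fact that $|g(x)|\to2$ as $|x|\to\infty$.

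Ordinary resampling draws from the empirical distribution $F_n$. Interpolated resampling, used by Brown et al., draws from the distribution $\tilde F$ that spreads mass $1/(n-1)$ uniformly over each gap between consecutive order statistics. Under either scheme the percentile limit is

$$\hat t_\alpha=\inf\{t:\operatorname{pr}^*(\hat\theta^*\leqslant t)\geqslant\alpha\},$$

where asterisks refer to the resample and $\operatorname{pr}^*$ is conditional on the data. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, put $z=\Phi^{-1}(\alpha)$, and define the scaled coverage error

$$\Delta_n(\alpha)=n^{1/2}\{\operatorname{pr}(0\leqslant\hat t_\alpha)-\alpha\}/\phi(z).$$

**Theorem 1.** *Assume (C1) and (C2), and let $f\in\mathcal Z$ have $\sigma>0$.*

(a) *Under either resampling scheme there is a constant $C$, not depending on $\alpha$, such that*

$$\limsup_{n\to\infty}|\Delta_n(\alpha)+\gamma z^2/6|\leqslant C\qquad(0<\alpha<1).$$

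(b) *Under ordinary resampling, if $g(X)$ is nonlattice, then*

$$\Delta_n(\alpha)\to-\gamma(z^2+2)/6-\eta+D/\sigma .$$

Part (b) is the $U$-statistic form of the expansion in Hall (1988); see Helmers (1991) for related bootstrap theory. Part (a) needs no nonlattice condition, because discreteness and interpolation affect only the bounded term.

If $\gamma\neq0$, the coverage error is therefore of exact order $n^{-1/2}$ for all $\alpha$ close enough to 0 or 1. In the setting of (b) this is so for all but at most two values of $\alpha$.

## 3. A lower bound for skewness

The argument of this section does not use the $U$-statistic structure. Let $\mathcal D$ be the set of all densities on the line, which is complete in the $L^1$ metric. Let $\Psi$ be any continuous real function on $\mathcal D$, let $\mathcal Z$ be its zero set, and put $p(f)=F(0)$. Call $\Psi$ *regular* if each $f\in\mathcal Z$ has the following two properties, where expectations are taken under $f$.

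(R1) We have $0<p(f)<1$.

(R2) There is a function $g$, with $Eg=0$ and $0<E|g|^3<\infty$, such that, for all bounded $u$ and $v$ with mean zero,

$$\Psi\{f(1+su+tv)\}=sE(gu)+tE(gv)+o(|s|+|t|)\qquad(s,t\to0).$$

As before, $\gamma(f)$ is the skewness of $g(X)$. The function $\Psi$ of § 2 is regular under (C1) and (C3). We may also take $\Psi$ to be a location functional itself, in which case $g$ is its influence function. Define

$$\Gamma(p)=|1-2p|/\{p(1-p)\}^{1/2},$$

the absolute skewness of a Bernoulli variable with mean $p$.

**Theorem 2.** *If $\Psi$ is regular then, for every $f_0\in\mathcal Z$,*

$$\sup_{f\in\mathcal Z}|\gamma(f)|\geqslant\Gamma\{p(f_0)\}.\tag{1}$$

The idea is to move as much probability as possible to one side of the origin while remaining in $\mathcal Z$. At an extreme density, Lagrange's condition would make $g$ an affine function of an indicator, however smooth $\Psi$ might be. An extreme density need not exist, so we use Ekeland's (1974) principle. This states that, if $J$ is continuous and bounded below on a complete metric space with metric $d$, then for any $x_0$ and $\varepsilon>0$ there is an $x$ such that $J(x)\leqslant J(x_0)$ and $J(y)\geqslant J(x)-\varepsilon d(x,y)$ for all $y$.

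*Proof.* Let $A$ be whichever of $(-\infty,0]$ and $(0,\infty)$ has the smaller probability under $f_0$, and call that probability $q_0$. Apply Ekeland's principle on the closed set $\mathcal Z$ to $J(f)=(\int_Af)^{1/2}$, starting from $f_0$, with $\varepsilon<1/6$. Let $f$ be the resulting density and put $q=\int_Af$. By (R1), $0<q\leqslant q_0\leqslant\frac12$.

Let $u$ be bounded with $Eu=E(gu)=0$. Choose a bounded $v$ with $Ev=0$ and $E(gv)>0$. By (R2) and the intermediate value theorem, there is $t(s)=o(s)$ such that

$$f_s=f\{1+su+t(s)v\}\in\mathcal Z\tag{2}$$

for all small $s$ of either sign. Now

$$\|f_s-f\|_1=|s|E|u|+o(s),\qquad J(f_s)=J(f)+\tfrac12sq^{-1/2}E(u1_A)+o(s).$$

The choice of $f$ therefore gives

$$|E(u1_A)|\leqslant2\varepsilon q^{1/2}E|u|.$$

By the Hahn–Banach theorem in $L^1(F)$, there is a function $e$ with $|e|\leqslant2\varepsilon q^{1/2}$ such that $E\{u(1_A-e)\}=0$ for all these $u$. A linear functional that vanishes on the common kernel of two others is a linear combination of them. Hence $1_A-e$ is almost surely a linear combination of 1 and $g$. Centring, and dividing by $\{q(1-q)\}^{1/2}$, we obtain a constant $\lambda$ for which

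$$\lambda g=Y+\zeta,\qquad Y=\frac{1_A-q}{\{q(1-q)\}^{1/2}},\qquad|\zeta|\leqslant\delta=6\varepsilon<1.$$

The square root in $J$ makes this bound on $\zeta$ independent of $q$.

Since $EY^2=1$ and $EY^3=\Gamma(q)\geqslant\Gamma(q_0)$, we have $\lambda\neq0$ and

$$E(\lambda g)^2\leqslant(1+\delta)^2,\qquad E(\lambda g)^3\geqslant\Gamma(q_0)-3\delta-3\delta^2-\delta^3.$$

Thus $|\gamma(f)|\geqslant\{\Gamma(q_0)+1\}(1+\delta)^{-3}-1$. Let $\varepsilon\to0$. □

The density produced by this proof may be rough, but for the estimators of § 2 it can be replaced by a smooth one.

**Corollary 1.** *Assume (C1)–(C3), and let $K<\Gamma\{p(f_0)\}$ for some $f_0\in\mathcal Z$. There are a finite normal mixture in $\mathcal Z$ and a constant $C$ such that, under either resampling scheme,*

$$\liminf_{n\to\infty}|\Delta_n(\alpha)|\geqslant Kz^2/6-C\qquad(0<\alpha<1).$$

*Proof.* Since $\psi$ is bounded, $\gamma$ is continuous on $\mathcal Z$. By Theorems 1 and 2 it suffices to show that the finite normal mixtures in $\mathcal Z$ are dense in $\mathcal Z$. For $f\in\mathcal Z$ and small $s>0$, the values of $\Psi$ at $f(1\pm sg)$ have opposite signs. Approximate these two densities by finite normal mixtures closely enough to preserve the signs. Some convex combination of the two mixtures lies in $\mathcal Z$, and it is close to $f$. □

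For the smoothed median, let $f_0$ spread mass $q$ uniformly over $[1,1+\delta]$ and mass $1-q$ uniformly over $[-\delta-\delta^2,-\delta]$. As $\delta\to0$,

$$\Psi(f_0)\to2^{1/2}q^2+2q(1-q)-2^{1/2}(1-q)^2.\tag{3}$$

The limit changes sign at $q=b$, where $1-2b=3^{1/2}-2^{1/2}$. This is the breakdown point found by Brown et al. Hence $\Psi(f_0)=0$ for values of $q$ tending to $b$, and Corollary 1 holds for every

$$K<\Gamma(b)=(6^{1/2}-2)^{1/2}\simeq0{\cdot}670.$$

## 4. Robustness

Read in the other direction, Theorem 2 says that bounded skewness forces robustness.

**Corollary 2.** *Let $T$ be a regular, translation equivariant functional whose influence function has absolute skewness at most $K$ at every density. Put*

$$b=\tfrac12\{1-K(4+K^2)^{-1/2}\}.$$

*Then $b\leqslant F\{T(F)\}\leqslant1-b$ whenever $F$ has a density. In particular, for $\varepsilon<b$, $T\{(1-\varepsilon)F+\varepsilon G\}$ is bounded as $G$ ranges over distributions with densities.*

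*Proof.* Translate so that $T(F)=0$, apply (1), and note that $\Gamma(b)=K$. At the contaminated distribution, the first assertion confines $F(T)$ to $[(b-\varepsilon)/(1-\varepsilon),(1-b)/(1-\varepsilon)]$, which is a compact subset of $(0,1)$. □

The constant in (1) cannot be improved for any $b\in(0,\frac12)$. In the class of § 2, equality holds for the $b$-quantile. It also holds for functionals that are smooth and equivariant under reflection, as we now show.

Let $w$ be a continuously differentiable density on $[0,1]$, symmetric about $\frac12$ and positive exactly on $(b,1-b)$. The smoothly trimmed mean $T(F)=\int w(u)F^{-1}(u)\,du$ is regular, with influence function

$$g(x)=\int w\{F(y)\}\{F(y)-1(x\leqslant y)\}\,dy.$$

Placing mass slightly greater than $b$ far to the left makes $F\{T(F)\}$ arbitrarily close to $b$. So (1) gives $\sup|\gamma|\geqslant\Gamma(b)$.

For the reverse inequality, observe that $Y=g(X)/\sigma$ takes its maximum value, $M$ say, with probability at least $b$. Cantelli's inequality gives $M^2\leqslant(1-b)/b$. Expanding $E\{(Y+M^{-1})^2(M-Y)\}\geqslant0$ gives

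$$EY^3\leqslant M-M^{-1}\leqslant\Gamma(b).$$

The same argument applies to $-Y$, and so $\sup|\gamma|=\Gamma(b)$.

## 5. A characterisation of the median

Taking $K=0$ in Corollary 2 shows that a regular location functional with identically zero skewness is a median. This may be compared with Bassett's (1991) characterisation of the median by equivariance, monotonicity and 50% breakdown. For the estimators of § 2 a stronger statement holds, since it is enough that the skewness vanish near a single density.

**Theorem 3.** *Assume (C1)–(C3). Then either*

(i) *$\Psi(f)=0$ for every density with median zero, so that the population median always solves the estimating equation; or*

(ii) *the set of $f\in\mathcal Z$ with $\gamma(f)\neq0$ is open and dense in $\mathcal Z$, and contains finite normal mixtures arbitrarily close to any member of $\mathcal Z$.*

*At each density in the set described in (ii), under either resampling scheme, the percentile limit has coverage error of exact order $n^{-1/2}$ for all $\alpha$ sufficiently close to 0 or 1.*

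*Proof.* Put $S(f)=\int g_f^3f$. Like $\Psi$, this is continuous on $\mathcal D$ and is a polynomial along line segments. Let $\mathcal O$ be the interior, relative to $\mathcal Z$, of the set on which $S=0$. If $\mathcal O$ is empty, then (ii) follows from continuity and the proof of Corollary 1. Suppose that $\mathcal O$ is nonempty.

We first parameterise $\mathcal Z$ locally. Fix $f\in\mathcal Z$, and for $k\in\mathcal D$ and small $s$ put

$$k_s=k(1+sg_f)\Big/\int k(1+sg_f).$$

The derivative $\partial\Psi(k_s)/\partial s$ is jointly continuous in $(k,s)$, and equals $\sigma^2>0$ at $(f,0)$. Hence there are $s_0>0$ and an open ball $\mathcal B$ of $\mathcal D$, centred at $f$, such that for $k\in\mathcal B$ the equation $\Psi(k_s)=0$ has a unique root $s(k)$ in $(-s_0,s_0)$. The root is continuous in $k$ and, by the analytic implicit function theorem, analytic along segments. The map $\pi(k)=k_{s(k)}$ sends $\mathcal B$ continuously into $\mathcal Z$ and fixes $\mathcal Z\cap\mathcal B$.

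Suppose that $f$ is in the closure of $\mathcal O$, and take $f_1\in\mathcal O\cap\mathcal B$. Then $S\circ\pi$ vanishes near $f_1$. By analyticity it vanishes on every segment in $\mathcal B$ starting at $f_1$, and hence throughout $\mathcal B$. Thus $f\in\mathcal O$, and $\mathcal O$ is closed.

The proof of Theorem 2 now applies with $\mathcal O$ in place of $\mathcal Z$. Indeed, $\mathcal O$ is complete, and the curves (2) stay in $\mathcal O$ for small $s$. Since $\gamma=0$ on $\mathcal O$, it follows that $p=\frac12$ on $\mathcal O$.

Fix $f\in\mathcal O$ and let $A=(-\infty,0]$. Since $p$ is constant along the curves (2), we have $E(u1_A)=0$ whenever $u$ is bounded and $Eu=E(g_fu)=0$. Therefore $1_A-\frac12=\lambda g_f$ almost surely, with $\lambda\neq0$. Consequently $\partial p(k_s)/\partial s=\lambda\sigma^2\neq0$ at $(f,0)$. Reduce $s_0$ and $\mathcal B$ so that this derivative is never zero and $\pi(\mathcal B)\subset\mathcal O$.

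If $k\in\mathcal B$ has $p(k)=\frac12$, then $p(k_0)=p(k_{s(k)})$. Hence $s(k)=0$, that is $\Psi(k)=0$. So $\Psi$ vanishes on a relatively open part of the convex set $\{p=\frac12\}$. Being polynomial along segments, it vanishes on the whole set, which is (i). The last assertion follows from Theorem 1(a). □

The smoothed median falls under (ii), as is seen by putting $q=\frac12$ in (3).

The next result shows that the exception in (i) is real. It is a close relative of the interpolation results cited in § 1, and we include the proof for completeness. For even $n$, take the sample median to be one of the two central order statistics, chosen by a fair coin.

**Proposition 1.** *Suppose that $f$ is continuous and positive at its median. Under interpolated resampling, the percentile limit based on the sample median has coverage $\alpha+o(n^{-1/2})$ for each $0<\alpha<1$.*

*Proof.* Take the population median to be zero. Given the data, $\tilde F(\hat\theta^*)$ has the beta distribution with both parameters equal to $\lceil n/2\rceil$. Its $\alpha$-quantile is $\beta=\frac12+\frac12n^{-1/2}z+O(n^{-3/2})$, and coverage occurs when $\tilde F(0)\leqslant\beta$.

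Let $N$ be the number of negative observations and put $V=-X_{(N)}/(X_{(N+1)}-X_{(N)})$. The cases $N=0$ and $N=n$ are exponentially unlikely. Otherwise the coverage event is $N+V\leqslant r$, where

$$r=1+(n-1)\beta=\tfrac12(n+1)+\tfrac12n^{1/2}z+O(n^{-1/2}).$$

The value of $V$ matters only when $N=\lfloor r\rfloor$, an event of probability $O(n^{-1/2})$. Given that event, $-nX_{(N)}$ and $nX_{(N+1)}$ are independent and converge to the same exponential law, so $V$ is asymptotically uniform. With error $o(n^{-1/2})$ we may therefore replace $V$ by a uniform variable independent of $N$. The normal approximation to the symmetric binomial distribution, with continuity correction, has error $O(n^{-1})$, and so does its linear interpolant. The coverage is thus $\Phi\{n^{-1/2}(2r-n-1)\}+o(n^{-1/2})=\alpha+o(n^{-1/2})$. □

Brown et al. point out that interpolation is too slight a smoothing to repair variance estimation for the median. The percentile method uses no variance estimate, and for it the asymptotic comparison is reversed: under their resampling scheme it is second-order accurate for the ordinary median, and generically not for the smoothed median.

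## 6. A local construction

Theorem 3 depends on the fixed degree of the estimating equation. We now show that other smooth equations permit zero skewness on a full neighbourhood of the normal family.

Write $\|\cdot\|$ for the supremum norm, and let $\mathcal N_\delta$ be the set of distribution functions at distance less than $\delta$ from some normal distribution function. Let $\psi_0$ be infinitely differentiable, odd and nondecreasing, with $\psi_0'$ compactly supported and $\psi_0'(0)>0$.

**Theorem 4.** *For each such $\psi_0$ there are $\delta>0$, an affine equivariant functional $T$ on $\mathcal N_\delta$, and an affine equivariant estimator $\hat\theta$, with the following properties.*

(a) *At every $F\in\mathcal N_\delta$ the influence function of $T$ is bounded and has zero skewness.*

(b) *If $F\in\mathcal N_\delta$ has a density then, under ordinary resampling,*

$$\operatorname{pr}\{T(F)\leqslant\hat t_\alpha\}=\alpha+o(n^{-1/2})\qquad(0<\alpha<1).$$

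(c) *The normal efficiency of $\hat\theta$ is $(\int\psi_0'\,d\Phi)^2/\int\psi_0^2\,d\Phi$.*

The efficiency in (c) can be made arbitrarily close to 1 by letting $\psi_0$ be a smoothed truncation of the identity. Equivariance implies that $T(F)$ is the centre of $F$ when $F$ is symmetric. No smoothness of the density is needed in (b).

The construction uses a square-root smoothing like that in the smoothed median, through the identity

$$\frac{\partial}{\partial t}\,\frac{v}{(1+tv^2)^{1/2}}=-\frac12\left\{\frac{v}{(1+tv^2)^{1/2}}\right\}^3.\tag{4}$$

If $t$ is chosen to make the estimating equation stationary, the third moment of the score vanishes. Two further parameters are introduced to make the stationary point nondegenerate.

*Proof.* The even functions $1$, $x^2$ and $\psi_0^2$ are linearly independent. We may therefore choose even, infinitely differentiable, compactly supported $\chi_1$ and $\chi_2$ such that

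$$\int(1,x^2,\psi_0^2)\chi_1\,d\Phi=(0,1,0),\qquad\int(1,x^2,\psi_0^2)\chi_2\,d\Phi=(0,0,1).$$

For $\xi=(\theta,s,t,\lambda_1,\lambda_2)$ near $\xi_0=(0,1,0,0,0)$, put

$$v=(\psi_0+\lambda_1\chi_1+\lambda_2\chi_2)\{(x-\theta)/s\},\qquad H(x;\xi)=v(1+tv^2)^{-1/2},$$

and $\Lambda(\xi,P)=\int H(x;\xi)\,dP(x)$. Consider the five equations

$$\Lambda=\frac{\partial\Lambda}{\partial s}=\frac{\partial\Lambda}{\partial t}=\frac{\partial\Lambda}{\partial\lambda_1}=\frac{\partial\Lambda}{\partial\lambda_2}=0.\tag{5}$$

By oddness, $\Lambda(\xi,\Phi)=0$ whenever $\theta=\lambda_1=\lambda_2=0$. Since also $\int\chi_j\,d\Phi=0$, equations (5) hold at $(\xi_0,\Phi)$.

The first row of their Jacobian there is $(-\int\psi_0'\,d\Phi,0,0,0,0)$. The Jacobian is thus nonsingular if the Hessian of $\Lambda$ in $(s,t,\lambda_1,\lambda_2)$ is. The $(s,t)$ block of that Hessian is zero, and the off-diagonal block has entries

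$$\frac{\partial^2\Lambda}{\partial s\,\partial\lambda_j}=-\int(x^2-1)\chi_j\,d\Phi,\qquad\frac{\partial^2\Lambda}{\partial t\,\partial\lambda_j}=-\frac32\int\psi_0^2\chi_j\,d\Phi.$$

This block is $\operatorname{diag}(-1,-\frac32)$, so the Hessian is nonsingular.

Integration by parts gives $\Lambda=H(\infty;\xi)-\int P(x)\,\partial_xH(x;\xi)\,dx$. Hence $\Lambda$ is infinitely differentiable in $(\xi,P)$ when $P$ ranges over bounded measurable functions with the supremum norm. The implicit function theorem gives a locally unique smooth solution $\xi(P)$ of (5) near $\Phi$. Let $T(P)$ be its first component.

Equations (5) are preserved by changes of location and scale, and by reflection combined with a change of sign of $(\lambda_1,\lambda_2)$. We extend $T$ to $\mathcal N_\delta$ by standardising. For small $\delta$, two normal distributions within $\delta$ of the same $P$ have nearly equal parameters in standardised units. Local uniqueness then shows that the extension is well defined and affine equivariant.

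Differentiating the first equation in (5) with respect to $P$, and using the other four, shows that the influence function is

$$g_P(x)=-H\{x;\xi(P)\}\big/(\partial\Lambda/\partial\theta).$$

By (4), the third equation in (5) says that $\int H^3\,dP=0$. This proves (a).

The second derivative of $T$ is represented by a centred symmetric kernel $h_P$, which is a finite linear combination of products of centred versions of $H$ and its $\xi$-derivatives. Define $\sigma$, $\eta$ and $D$ from $g_P$ and $h_P$ as in § 2, and put $c(P)=\sigma\eta-2D$. This is continuous in $P$, and is multiplied by $a$ under the transformation $x\mapsto ax+a'$. Define

$$\hat\theta=T(F_n)+n^{-1}c(F_n)$$

if $F_n\in\mathcal N_\delta$, and let $\hat\theta$ be the usual sample median otherwise.

Fix $F\in\mathcal N_\delta$, and put $\psi_F(x,y)=\frac12\{g_F(x)+g_F(y)+h_F(x,y)\}$. Taylor's theorem gives

$$T(P)-T(F)=\iint\psi_F\,dP\,dP+O(\|P-F\|^3).\tag{6}$$

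Since $g_\Phi=\psi_0/\int\psi_0'\,d\Phi$, this proves (c).

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|F_n-F\|$ and $\|F_n^*-F_n\|$ are at most $n^{-1/2}\log n$, except with probability and conditional probability $O(n^{-1})$ respectively. Let $U^*$ be the $U$-statistic of the resample with kernel $\psi_F$. The function $\psi_F(x,x)$ has bounded variation and mean $D$. Outside the exceptional events, (6) therefore gives

$$\hat\theta^*-T(F)=U^*+n^{-1}\{D+c(F)+o(1)\},$$

with a nonrandom bound on the $o(1)$ term.

For small $\delta$, the derivative of $g_F$ is nonzero on an interval of positive probability. Thus $g_F(X)$ is nonlattice when $F$ has a density. Apply Lemma A2 of the Appendix with kernel $\psi_F$, with $c_n=D+c(F)\pm o(1)$ and with $\alpha_n=\alpha\pm O(n^{-1})$. Since $\gamma=0$, the coefficient of $n^{-1/2}\phi(z)$ in the coverage is $-\eta+\{2D+c(F)\}/\sigma=0$. This proves (b). □

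Theorem 4 is an existence result, and we have not evaluated $\delta$. By Theorem 2, any regular extension of $T$ to all densities must have nonzero skewness somewhere.

## Appendix

### *Proof of Theorem 1*

The first lemma uses the characteristic function method of Callaert & Janssen (1978) and Bickel et al. (1986), with an extra smoothing step to cover lattice cases.

**Lemma A1.** *For each $n$, let $U$ be a $U$-statistic of fixed degree $m$ in $n$ independent, identically distributed observations. The kernel and distribution may depend on $n$, subject to $|\psi|\leqslant B$ and $\sigma\geqslant1/B$. Put $W=n^{1/2}(U-EU)/\sigma$ and $\kappa=\gamma+3\eta$. Then, uniformly in $x$,*

$$|\operatorname{pr}(W\leqslant x)-\Phi(x)+\tfrac16n^{-1/2}\kappa(x^2-1)\phi(x)|\leqslant Cn^{-1/2}\phi(x)+o(n^{-1/2}),\tag{A1}$$

*where $C$ depends only on $B$ and $m$. If the law of $g(X)$ converges weakly to a nonlattice law, we may take $C=0$. The same statements hold for $\operatorname{pr}(W<x)$.*

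*Proof.* Hoeffding's decomposition gives $W=L+Q+R$, where

$$L=\frac1{\sigma n^{1/2}}\sum_ig(X_i),\qquad Q=\frac1{\sigma n^{1/2}(n-1)}\sum_{i<j}h(X_i,X_j),$$

with $EQ^2=O(n^{-1})$ and $ER^2=O(n^{-2})$. Since $\operatorname{pr}(|R|>n^{-2/3})=O(n^{-2/3})$, it suffices to treat $W_0=L+Q$. A shift of $x$ by $n^{-2/3}$ also deals with strict inequality.

For $|t|\leqslant\log^2n$, write $e^{itQ}=1+itQ+O(t^2Q^2)$. Taylor expansion and the degeneracy of $h$ give

$$Ee^{itW_0}=e^{-t^2/2}\{1+n^{-1/2}(it)^3(\tfrac16\gamma+\tfrac12\eta)\}+O(|t|n^{-3/4}).\tag{A2}$$

Let $\omega$ be the characteristic function of $g(X)/\sigma$. Suppose that, for fixed $a,M>0$,

$$|\omega(u)|\leqslant e^{-au^2}\qquad(|u|\leqslant M).\tag{A3}$$

For $\log^2n\leqslant|t|\leqslant Mn^{1/2}$, put $l=\lceil nt^{-2}\log^2n\rceil$, and let $Q_1$ comprise the terms of $Q$ with $i\leqslant l$. Then $t^2EQ_1^2=O(t^2l/n^2)=O(n^{-1}\log^2n)$. Replace $e^{itQ_1}$ by $1+itQ_1$ in $Ee^{itW_0}$. By independence, each of the resulting $O(n^2)$ terms contains the factor $\omega(n^{-1/2}t)^{l-2}$, which is smaller than every power of $n$. Hence, in this range,

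$$Ee^{itW_0}=O(n^{-1}\log^2n).\tag{A4}$$

In the nonlattice case, for each $M$ there is an $a$ such that (A3) holds for all large $n$. Esseen's smoothing inequality, with (A2) and (A4), bounds the left-hand side of (A1) by $C_1M^{-1}n^{-1/2}+o(n^{-1/2})$, where $C_1$ does not depend on $M$. Let $M\to\infty$.

In general, (A3) holds with $a=\frac14$ and some $M=M(B,m)$. Let $\zeta$ be independent of the data, with density proportional to $\{\sin(Mx/4)/x\}^4$. It is symmetric with finite variance, and its characteristic function vanishes outside $[-M,M]$. Esseen's inequality now gives (A1), with $C=0$, for $W_1=W_0+n^{-1/2}\zeta$.

Choose $d\geqslant1$ with $\operatorname{pr}(|\zeta|\leqslant d)\geqslant\frac12$. Uniformly in $x$ and $j\geqslant0$,

$$\begin{aligned}\operatorname{pr}(|W_0-x|\leqslant jn^{-1/2})&\leqslant2\operatorname{pr}\{|W_1-x|\leqslant(j+d)n^{-1/2}\}\\&\leqslant4(j+d)n^{-1/2}\phi(x)+O\{(j+d)^2/n\}+o(n^{-1/2}).\end{aligned}$$

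The distribution functions of $W_0$ and $W_1$ differ at $x$ by at most $\operatorname{pr}(|W_0-x|\leqslant n^{-1/2}|\zeta|)$. Putting $j=|\zeta|$ and taking expectations proves (A1). □

The second lemma does not require monotonicity.

**Lemma A2.** *Let $\psi$ be bounded and symmetric, and let $F$ have a density, with $\Psi(F)=0$ and $\sigma>0$. Assume (C2) if resampling is interpolated. Let $c_n\to c$ and $\alpha_n=\alpha+o(n^{-1/2})$. Let $\hat\pi$ be either $\operatorname{pr}^*\{U^*(0)+c_n/n\leqslant0\}$ or its version with strict inequality. Then each of $\operatorname{pr}(\hat\pi<\alpha_n)$ and $\operatorname{pr}(\hat\pi\leqslant\alpha_n)$ has the form*

$$\alpha+n^{-1/2}\{-\gamma(z^2+2)/6-\eta+(D+c)/\sigma+r_n\}\phi(z),$$

*where $\limsup|r_n|$ is bounded by a constant not depending on $\alpha$. Under ordinary resampling with $g(X)$ nonlattice, $r_n\to0$.*

*Proof.* Let $\hat F$ be the resampling distribution. Write $U=U(0)$, $\hat\sigma=\sigma(\hat F)$ and $\Psi(\hat F)=U+D_n/n$.

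For $\hat F=F_n$, separating the terms with repeated indices expresses $D_n$ as a linear combination of bounded $U$-statistics with bounded coefficients. Thus $D_n$ is bounded, and $ED_n\to D$.

For $\hat F=\tilde F$ we have $\|\tilde F-F_n\|\leqslant1/n$. Each of $\Psi$, $\sigma^2$, $\sigma^3\gamma$ and $\sigma^3\eta$ is a multiple integral of a finite linear combination of products of copies of $\psi$. By (C2), integration by parts in one variable at a time shows that its values at $\tilde F$ and $F_n$ differ by $O(n^{-1})$. In particular $D_n$ is again bounded.

The influence function of $\sigma$ is

$$\ell(x)=(2\sigma)^{-1}[g(x)^2-\sigma^2+2E\{g(X)h(x,X)\}],$$

so that $E(g\ell)=\frac12\sigma^2(\gamma+2\eta)$. Put $\bar\ell=n^{-1}\sum\ell(X_i)$. The remainder $\sigma^2(F_n)-\sigma^2-2\sigma\bar\ell$ has second moment $O(n^{-2})$. By the inequalities of Chebyshev and Hoeffding, there is an event $\mathcal E_n$ of probability $1-O(n^{-2/3})$ on which, uniformly,

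$$\hat\sigma=\sigma+\bar\ell+O(n^{-2/3}),\qquad|\bar\ell|\leqslant n^{-1/3},\qquad\kappa(\hat F)=\kappa+o(1).$$

Under ordinary resampling we may also require on $\mathcal E_n$ that $D_n=D+o(1)$, that $\int(g_{F_n}-g)^2\,dF_n=o(1)$, and that the empirical distribution function of the $g(X_i)$ be within $n^{-1/4}$ of its limit. The first two follow from Hoeffding's inequality and the third from the Dvoretzky–Kiefer–Wolfowitz inequality. The conditional law of $g_{F_n}(X^*)$ then converges to that of $g(X)$.

We have $\hat\pi=\operatorname{pr}^*(W^*\leqslant Y)$, or its strict version, where

$$Y=-n^{1/2}\{\Psi(\hat F)+c_n/n\}/\hat\sigma.$$

Lemma A1 applies along every sequence of samples in $\mathcal E_n$, and hence uniformly on $\mathcal E_n$. For $\varepsilon>0$ put

$$y_\pm=z+n^{-1/2}\{\tfrac16\kappa(z^2-1)\pm(C+\varepsilon)\}.$$

On $\mathcal E_n$, for large $n$, $Y\leqslant y_-$ implies $\hat\pi<\alpha_n$, and $\hat\pi\leqslant\alpha_n$ implies $Y\leqslant y_+$.

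For $y=y_\pm$, the event $Y\leqslant y$ can be written on $\mathcal E_n$ as

$$-U-n^{-1/2}y\bar\ell\leqslant n^{-1/2}y\sigma+n^{-1}\{D_n+c+o(1)\}.$$

The left-hand side is a centred $U$-statistic with bounded kernel. Its version of $\kappa$ is $-\kappa+o(1)$, and its version of $\sigma$ is

$$\sigma\{1+\tfrac12n^{-1/2}z(\gamma+2\eta)+O(n^{-1})\}.$$

Replace $D_n$ by its nonrandom upper and lower bounds, and apply Lemma A1 once more. The coefficient of $n^{-1/2}\phi(z)$ in the resulting probability is

$$\tfrac13\kappa(z^2-1)-\tfrac12(\gamma+2\eta)z^2+(D+c)/\sigma=-\tfrac16\gamma(z^2+2)-\eta+(D+c)/\sigma,$$

up to an error whose limit superior is bounded independently of $\alpha$. Under ordinary resampling with $g(X)$ nonlattice, both applications of Lemma A1 have $C=0$, and $D_n=D+o(1)$. The error is then at most $\varepsilon+o(1)$, and $\varepsilon$ is arbitrary. □

It remains to pass from the estimating function to the estimator. For fixed $x_1,\ldots,x_m$, the monotone function $\psi(x_1-\theta,\ldots,x_m-\theta)$ has at most countably many jumps. By Fubini's theorem, the set of tuples giving a jump at $\theta=0$ is null. This remains true within each subspace obtained by equating some of the coordinates. Under either resampling scheme, therefore, $U^*(\theta)$ is almost surely continuous at zero, and

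$$\{U^*(0)<0\}\subset\{\hat\theta^*<0\}\subset\{U^*(0)\leqslant0\}.$$

Thus $\operatorname{pr}^*\{U^*(0)\leqslant0\}<\alpha$ implies $0\leqslant\hat t_\alpha$, which in turn implies $\operatorname{pr}^*\{U^*(0)<0\}\leqslant\alpha$. Both parts of Theorem 1 follow from Lemma A2 with $c_n=0$. □
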